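\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Sp}{\mathrm{Sp}}

\title{\bf A bad bracket in discrete time, and traps at every depth in brickwork circuits on large rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an invertible discrete-time system with unconstrained controls becomes strongly locally controllable along all trajectories when the number of steps is large. For systems that alternate flows of vector fields we give a condition on Lie brackets of length at most three under which this fails for every number of steps. We find the same obstruction in brickwork circuits of arbitrary two-qubit gates on a ring with a sufficiently large even number of qubits. At every depth there is an open set of target gates, depending on the depth, for which the fidelity has a local maximum, and its value can be made arbitrarily small. For meshes of nearest-neighbor blocks in $U(n)$ the answer is positive. There we give a necessary and sufficient condition, and the number of sweeps needed is of order $n^2$.
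\end{abstract}

\section{Introduction}

A discrete-time control system
\[
\Sigma:\quad x_t=f(x_{t-1},u_t)
\]
whose transition maps $f(\cdot,u)$ are diffeomorphisms can be studied with vector fields \cite{JS}. In this way Barbero-Li\~n\'an and Jakubczyk \cite{BJ} expressed the Hessian of the end-point map through Lie brackets. They proved strong local controllability along a trajectory when the index of the Hessian is at least the corank for every multiplier. As a next step they proposed to identify the ``bad brackets'' of discrete time.

Prolonging a trajectory can only lower the corank and raise the index. This suggests a global question. Suppose that the system is controllable, the controls are unconstrained, and every step can be undone. \emph{Is there a number of steps after which the system is strongly locally controllable along every trajectory?} If so, then for every final cost, a locally optimal control of that length ends at a local minimum of the cost. One says that there are no traps.

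On unitary groups the absence of traps has been a working hypothesis of quantum control since \cite{RHR}. For quantum circuits it is the expectation that overparametrization removes spurious local minima. Shallow circuits can have many traps \cite{AK}. In experiments traps cease to be found once the number of parameters is of the order of the dimension of the group \cite{KLM}, and this has been related to the saturation of the rank of the end-point map \cite{Larocca}. Singular controls remain at every depth, however, and convergence results such as \cite{Wiedmann} assume local surjectivity. In continuous time, second order traps and true traps at singular controls are known for particular systems \cite{PT,FS}. To our knowledge it was not known whether a sufficiently deep circuit of unrestricted local gates can have a trap.

We show that it can (Theorem \ref{t-brick}). On a sufficiently large even ring of qubits, the brickwork circuit has traps for the gate fidelity at \emph{every} depth. They survive perturbations of the target, and their fidelity can be arbitrarily close to zero. The cause is a bad bracket which obstructs local controllability for all horizons (Theorem \ref{t-bad}). It also produces traps for alternating products of two generators, under a mild bracket condition (Corollary \ref{c-two}). The brick pattern alone is not responsible. If the blocks are combined by direct sums instead of tensor products, then all long trajectories are strongly locally controllable, and we determine exactly when this happens (Theorem \ref{t-mesh}).

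The open sets of targets that we construct depend on the depth and may be very small. We make no claim about random targets or random initial controls. We do not compute the number of qubits needed, and we do not treat open chains.

The bracket that we use is a relative of the first obstruction to small-time local controllability \cite{Sussmann,BM}. The model behind Theorem \ref{t-bad} is the rigid curve of \cite{BH,Montgomery,AS}, replaced by a polygon. The main difficulty with qubits is that the bracket gives no new direction when the generators are Pauli operators. We therefore have to construct a periodic trajectory whose first variation vector fields carry it.

The results are stated in Section \ref{s-results} and illustrated in Section \ref{s-example}. Sections \ref{s-bad}, \ref{s-brick} and \ref{s-mesh} contain the proofs.

\section{Preliminaries}\label{s-prel}

We allow the dynamics to depend on time, $x_t=f_t(x_{t-1},u_t)$, and assume that:
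\begin{itemize}
\item[(A1)] the state space $M$ and the control spaces $U_t$ are smooth manifolds without boundary;
\item[(A2)] the maps $f_t$ are smooth and each $f_t(\cdot,u)$ is a diffeomorphism of $M$.
\end{itemize}
If the dependence on $t$ is periodic, grouping the steps of one period gives a time-invariant system. For fixed $x_0$ and $N$ the \emph{end-point map} is $F(u_1,\dots,u_N)=x_N$. As in \cite{BJ}, the system is \emph{strongly locally controllable} along $\bar u$ if $F$ maps every neighborhood of $\bar u$ onto a neighborhood of $F(\bar u)$.

A \emph{trap} for a function $\varphi:M\to\R$ is a local minimum $\bar u$ of $\varphi\circ F$ such that $F(\bar u)$ is not a local minimum of $\varphi$. Local extrema are not required to be strict. The system cannot be strongly locally controllable along a trap.

Let $X_1,\dots,X_m$ be complete smooth vector fields on $M$. A word $(i_1,\dots,i_N)$ in the letters $1,\dots,m$ defines the \emph{switching system}
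\begin{equation}\label{e-switch}
x_t=e^{u_tX_{i_t}}(x_{t-1}),\qquad u_t\in\R .
\end{equation}
At $u=0$ its first variation vector fields, in the sense of \cite{BJ}, are the $X_{i_t}$. The entries of its Hessian are multiples of their brackets.

On a matrix group we identify an element $X$ of the Lie algebra with the vector field $x\mapsto Xx$. Brackets of length three then coincide with double commutators. If $x_t=g_tx_{t-1}$ and each $g_t$ is replaced by $e^{\theta_tA_t}g_t$, the end point becomes
\begin{equation}\label{e-var}
x_N\,e^{\theta_NY^N}\cdots e^{\theta_1Y^1},\qquad Y^t=x_t^{-1}A_tx_t .
\end{equation}
Thus the variations of any trajectory form a switching system, generated by the first variation vector fields $Y^t$.

\section{Local controllability and traps}\label{s-results}

Fix two different letters $p,q$ and a map $\nu:\{1,\dots,m\}\to\{p,q\}$ with $\nu(p)=q$ and $\nu(q)=p$. We call a covector $\lambda\in T^*_{x_0}M$ \emph{bad} if, for some $\kappa>0$ and all pairwise different $i,j,k$, we have at $x_0$
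\begin{equation}\label{e-bad}
\begin{gathered}
\lambda X_i=0,\qquad \lambda[X_i,X_j]=0,\qquad \lambda[X_i,[X_j,X_k]]=0,\\
\lambda[X_i,[X_i,X_j]]=\begin{cases}\kappa&\text{if } j=\nu(i),\\ 0&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}
(For $m=2$ only the condition with three indices is void.) Such a covector exists, for instance, if the brackets of length at most three are as independent at $x_0$ as in the free Lie algebra. It annihilates the Hessian at $u=0$.

A word is \emph{interlaced} if, for every letter $i$, the letter $\nu(i)$ occurs between any two occurrences of $i$. Every segment of the cyclic word $1,\dots,m,1,\dots,m,\dots$ is interlaced.

\begin{thm}\label{t-bad}
Let $X_1,\dots,X_m$ be linearly independent at $x_0$, let $\lambda$ be a bad covector, and consider system \eqref{e-switch} for an interlaced word of any length $N$.

\noindent
(a) Let $\varphi$ be a smooth function with $d\varphi(x_0)=\lambda$ and $X^2\varphi(x_0)>0$ for all nonzero $X\in\spn_\R\{X_1,\dots,X_m\}$. There are $\bar X\in\spn_\R\{X_p,X_q\}$ and a closed ball $B\subset\R^N$ such that, for all small $\epsilon>0$, the function $\varphi\circ e^{-\epsilon\bar X}\circ F$ is strictly smaller at the center of $\epsilon B$ than on the boundary of $\epsilon B$.

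\noindent
(b) There are controls arbitrarily close to $0$ along which the system is not strongly locally controllable.
\end{thm}

The inequality in (a) gives a local minimum inside $\epsilon B$, and it persists under uniformly small changes of the cost. For two generators we obtain the following statement, where $\|\cdot\|$ is the Frobenius norm.

\begin{cor}\label{c-two}
Let $A,A'\in\mathfrak u(d)$ generate the Lie algebra of a connected Lie subgroup $G\subset U(d)$. Assume that neither $[A,[A,A']]$ nor $[A',[A',A]]$ lies in $\spn\{A,A',[A,A']\}$. Let $F(u)=\cdots e^{u_3A}e^{u_2A'}e^{u_1A}$, with $N$ factors. There is $\delta>0$ such that, for every $N$ and all $W$ in a nonempty open subset of $G$ depending on $N$, the function $\|F(u)-W\|^2$ has a local minimum which is a trap and has value at least $\delta$.
\end{cor}

We turn to circuits. Take an even number $n$ of qubits indexed by $\Z/n$, and let $d=2^n$. The \emph{brickwork circuit} is the system $x_t=u_tx_{t-1}$, $x_0=I$, on $PU(d)$, where $u_t$ is a tensor product of arbitrary gates from $U(4)$ acting on the pairs $\{j,j+1\}$ with $j\equiv t\pmod 2$. The \emph{fidelity} to a target $W\in U(d)$ is
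\[
\Phi_W(x)=d^{-2}\,|\tr W^*x|^2 .
\]
For large $N$ the map $F$ is onto \cite{Barenco}, so the global maximum of $\Phi_W\circ F$ equals $1$.

\begin{thm}\label{t-brick}
There is $n_0$ with the following property. Let $n\ge n_0$ be even, $N\ge1$ and $0<\alpha<\beta<1$. Then, for all $W$ in a nonempty open subset of $U(d)$, the function $\Phi_W\circ F$ has a local maximum $\bar u$ with
\[
\alpha<\Phi_W(F(\bar u))<\beta,\qquad d\Phi_W(F(\bar u))\ne0 .
\]
In particular, at no depth is the circuit strongly locally controllable along all trajectories.
\end{thm}

Finally, let $G_i\subset U(n)$, $1\le i<n$, be the group of block diagonal matrices with a $2\times2$ block in positions $i,i+1$ and all other blocks of size one. A word $(i_1,\dots,i_N)$ defines the \emph{mesh} $x_t=u_tx_{t-1}$, $u_t\in G_{i_t}$, $x_0=I$. A \emph{walk} is a sequence of permutations with $w_0=\mathrm{id}$ and $w_t\in\{w_{t-1},w_{t-1}s_{i_t}\}$, where $s_i$ is the transposition of $i$ and $i+1$. Its step $t$ is an \emph{ascent} if $w_{t-1}(i_t)<w_{t-1}(i_t+1)$, whether or not the walk moves. A \emph{sweep} is a word containing each letter once.

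\begin{thm}\label{t-mesh}
(a) A mesh is strongly locally controllable along all trajectories if and only if every walk has at least $\binom n2$ ascents.

\noindent
(b) For a word consisting of $r$ sweeps this holds if $r\ge n(n-1)$ and fails if $r<\lfloor n^2/4\rfloor$.
\end{thm}

Hence after $n(n-1)$ sweeps no cost has a trap. For comparison, $\lceil n/2\rceil$ sweeps in the brick order already make $F$ onto \cite{Clements}.

\section{Example}\label{s-example}

{\bf Case I.} On $\R^3$ with coordinates $(r,w,z)$ take the Martinet vector fields
\[
X_{1}=\partial_r+\partial_w+w^2\partial_z,\qquad X_{2}=\partial_r-\partial_w+w^2\partial_z .
\]
Here $[X_1,X_2]=4w\partial_z$ and $[X_1,[X_1,X_2]]=[X_2,[X_2,X_1]]=4\partial_z$, so $dz$ is bad at the origin. Follow the two fields alternately from the origin for $K$ steps, with the control
\begin{equation}\label{e-zigzag}
(1,2,2,\dots,2).
\end{equation}
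For a nearby control let $b_j$ be the value of $|w|$ after step $j$, with $b_0=0$. Since $dr=|dw|$ and the sign of $w$ alternates, the end point satisfies
\[
|w|=b_K,\qquad r=\sum_{j=1}^K(b_{j-1}+b_j),\qquad z=\int w^2dr=\frac13\sum_{j=1}^K(b_{j-1}^3+b_j^3).
\]
The control \eqref{e-zigzag} has $b_1=\dots=b_K=1$. By strict convexity of $b^3$ for $b>0$, it is a strict local minimum of $\int w^2dr$ among controls with the same final $r$ and $w$. This holds for every $K$.

\medskip\noindent
{\bf Case II.} The circuit of \cite{FGG} for a graph alternates the Hamiltonians $H=\sum_j\sigma^x_j$ and $H'=\sum_{j\sim k}\sigma^z_j\sigma^z_k$. Their commutator consists of terms $\sigma^y_j\sigma^z_k$. The bracket $[H,[H,H']]$ contains terms $\sigma^y_j\sigma^y_k$. If a vertex $j$ has two neighbors $k,l$, then $[H',[H',H]]$ contains $\sigma^z_k\sigma^x_j\sigma^z_l$. Thus Corollary \ref{c-two} applies to $\ii H,\ii H'$ for every graph with a vertex of degree at least two.

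\section{Proof of the obstruction}\label{s-bad}

{\bf Proof of Theorem \ref{t-bad}.}
The letters $p$ and $q$ alternate in the word. Define $\bar a\in\R^N$ by putting the numbers \eqref{e-zigzag} at their occurrences and zeros elsewhere. Let $\bar X=\sum_t\bar a_tX_{i_t}$. For $a$ near $\bar a$ expand, in the free associative algebra,
\[
e^{\epsilon a_1X_{i_1}}\cdots e^{\epsilon a_NX_{i_N}}e^{-\epsilon\bar X}=1+\epsilon S_1+\epsilon^2S_2+\epsilon^3S_3+\cdots .
\]
We have $S_1=\sum_t(a_t-\bar a_t)X_{i_t}$. By the Campbell--Hausdorff formula, $S_2-\frac12S_1^2$ is a Lie polynomial, and so is $S_3$ when $S_1=0$. Taylor's formula and \eqref{e-bad} give, uniformly in $a$,
\begin{equation}\label{e-taylor}
\varphi\bigl(e^{-\epsilon\bar X}F(\epsilon a)\bigr)=\varphi(x_0)+\epsilon^2c_2(a)+\epsilon^3c_3(a)+O(\epsilon^4),
\end{equation}
where $c_2=\frac12S_1^2\varphi(x_0)$ and $c_3=S_3\varphi(x_0)$. The function $c_2$ vanishes on the affine subspace $\mathcal A=\{a:S_1=0\}$ and is positive elsewhere.

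We claim that $\bar a$ is a strict local minimum of $c_3$ on $\mathcal A$. For $a\in\mathcal A$ consider the closed polygon $y$ in $\R^m\cong\spn\{X_i\}$ which starts at $0$ and has the sides $a_1X_{i_1},\dots,a_NX_{i_N},-\bar X$. The part of the Lie polynomial $S_3$ of degree two in $X_i$ and one in $X_j$ is a multiple of $[X_i,[X_i,X_j]]$. The factor is the coefficient of the monomial $X_iX_iX_j$, that is $\frac12\oint y_i^2dy_j$. Therefore
\begin{equation}\label{e-cubic}
c_3(a)=\frac\kappa2\sum_{i=1}^m\oint y_i^2\,dy_{\nu(i)} .
\end{equation}

Let $i\ne p,q$. Then $y_i=0$ on the last side, and $y_{\nu(i)}$ increases on each side with the letter $\nu(i)$. So the $i$-th integral is nonnegative. If it vanishes, then interlacing gives $y_i=0$ between any two consecutive occurrences of $i$. Hence all $a_t$ with $i_t=i$ vanish.

For the two remaining terms put $w=y_p-y_q$ and $r=y_p+y_q$. The forms $y_p^2dy_q+y_q^2dy_p$ and $\frac12w^2dr$ have the same differential, so these terms add up to $\frac12\oint w^2dr$. The last side does not depend on $a$. By Case I of Section \ref{s-example}, this integral has a strict local minimum at \eqref{e-zigzag}. The claim follows.

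Choose a small closed ball $B$ centered at $\bar a$. There is $\delta>0$ such that $c_3\ge c_3(\bar a)+\delta$ on a neighborhood of $\partial B\cap\mathcal A$ in $\partial B$. On the rest of $\partial B$ the function $c_2$ has a positive lower bound. Now (a) follows from \eqref{e-taylor}.

For (b) take coordinates centered at $x_0$ and $\varphi(x)=\lambda x+C|x|^2$ with large $C$. The local minimum given by (a) is a trap for $\varphi\circ e^{-\epsilon\bar X}$, because $d\varphi\ne0$ near $x_0$. \qed

\medskip
{\bf Proof of Corollary \ref{c-two}.}
Choose a covector $\lambda$ at $I\in G$ which annihilates $A$, $A'$ and $[A,A']$, and for which $c=\lambda[A,[A,A']]$ and $c'=\lambda[A',[A',A]]$ are both nonzero. It is bad for $X_1=c'A$ and $X_2=cA'$, with $\kappa=(cc')^2$.

Let $\varphi_W(x)=\|x-W\|^2$. The map $W\mapsto d\varphi_W(I)$ is a diffeomorphism of a neighborhood of $I$ in $G$ onto a neighborhood of $0$. For $W$ near $I$ we also have $X^2\varphi_W(I)=-2\operatorname{Re}\tr W^*X^2>0$ for all $X\ne0$. Hence there is $W_0\ne I$, independent of $N$, such that $\varphi_{W_0}$ satisfies the assumptions of Theorem \ref{t-bad}(a) with a positive multiple of $\lambda$. We have $\varphi_{W_0}(e^{-\epsilon\bar X}x)=\varphi_{W_1}(x)$ for $W_1=e^{\epsilon\bar X}W_0$. For small $\epsilon$ all targets near $W_1$ have the required property, with $\delta=\frac12\|I-W_0\|^2$. \qed

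\section{Brickwork circuits}\label{s-brick}

We will construct a periodic trajectory whose first variation vector fields admit a bad covector. Throughout, $n$ is even and large and $h=n/2$. We write $A\doteq B$ if $A$ and $B$ differ by a scalar of modulus one.

\medskip\noindent
{\bf Pauli operators.} Let $E=\FF^{2n}$, with its standard symplectic form $\langle\cdot,\cdot\rangle$. The tensor products of $I,\sigma^x,\sigma^y,\sigma^z$ are, up to sign, Hermitian involutions $\sigma(e)$ indexed by \emph{labels} $e\in E$. They form an orthogonal basis of the matrices, and
\[
\sigma(e)\sigma(e')=(-1)^{\langle e,e'\rangle}\sigma(e')\sigma(e)\doteq\sigma(e+e').
\]
The \emph{support} of a matrix is the set of labels in its expansion. A Clifford operator is a unitary which permutes the $\pm\sigma(e)$ by conjugation. It induces an element of $\Sp(E)$, and it is determined by this element up to a Pauli factor and a phase. Every element of $\Sp(E)$ is induced by a product of $O(n^2)$ one-qubit Clifford gates and controlled-$Z$ gates \cite{AG}.

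Let $J$ be a set of mutually orthogonal labels, $D=\prod_{z\in J}e^{\pm\ii\pi\sigma(z)/8}$ and $Y=D^*\sigma(Q)D$. Then $Y$ is the product of $\sigma(Q)$ and of the operators $e^{\pm\ii\pi\sigma(z)/4}$ with $\langle Q,z\rangle=1$. Consequently
\begin{equation}\label{e-conj}
Y\sigma(P)Y\doteq\sigma\Bigl(P+\sum_{z\in J}\langle Q,z\rangle\langle P,z\rangle z\Bigr).
\end{equation}

\noindent
{\bf Random layers.} Factor a swap out of every gate and move all swaps to the end of the circuit. This changes $F$ by a constant factor. The qubits can then be named $r_j,l_j$, $j\in\Z/h$, so that layer $t$ consists of arbitrary gates on the pairs $\{r_j,l_{j+t}\}$. We use this form from now on. A shift of time only renames the qubits.

A \emph{letter} $a=(t,e)$ consists of a time $t$ and the label $e$ of a Pauli operator which is nontrivial exactly on the two qubits of a pair of layer $t$. There are nine letters for each gate.

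A \emph{random layer} $K_t$ applies a uniformly random one-qubit Clifford gate to every qubit, and then applies a controlled-$Z$ gate to each pair of layer $t$ with probability $1/2$. All choices are independent.

\begin{lemma}\label{l-mix}
There is a multiple $\tau$ of $n$, with $\tau=O(n^9)$, such that a product of at least $\tau$ consecutive random layers induces each element of $\Sp(E)$ with probability between $(1-2^{-n})/|\Sp(E)|$ and $(1+2^{-n})/|\Sp(E)|$.
\end{lemma}

\begin{lemma}\label{l-spread}
Let $(t,e)$ and $(t',e')$ be letters with $t<t'$. The probability that $K_{t'}\cdots K_{t+1}$ conjugates $\sigma(e)$ to $\pm\sigma(e')$ is at most $(2/3)^{(h-1)/2}$.
\end{lemma}

\noindent
{\bf Two commuting families.} Let $k=2^\rho-1$ be the largest number of this form with $16k\le n$. Choose $8k$ linearly independent labels $z^\gamma_{\xi,i}$, where $\gamma=1,2$, $\xi\in\FF^\rho\setminus\{0\}$ and $i=1,\dots,4$, such that
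\[
\langle z^\gamma_{\xi,i},z^\gamma_{\eta,j}\rangle=0,\qquad \langle z^1_{\xi,i},z^2_{\eta,j}\rangle=\delta_{ij}\,\xi\cdot\eta .
\]
For example, take $\sigma^z$ on $8k$ different qubits, and multiply each operator of the second family by $\sigma^x$ on the appropriate qubits of the first.

Let $\cZ_\gamma$ be the span of the $\gamma$-th family and $\cZ=\cZ_1\oplus\cZ_2$. Choose the signs so that $\sigma$ is multiplicative on each $\cZ_\gamma$. The space $\cZ_\gamma$ is the direct sum of $k$ four-dimensional \emph{blocks}, one for each $\xi$. Let $\cN_\gamma$ be the set of the $15k$ nonzero vectors that lie in a single block, and let $\cN=\cN_1\cup\cN_2\cup\{0\}$. The sum of the fifteen operators $\sigma(z)$ of one block has the eigenvalues $15$ and $-1$. Hence
\begin{equation}\label{e-fifteen}
\prod_{z\in\cN_\gamma}e^{\ii\pi\sigma(z)/8}\doteq I .
\end{equation}
This is the Reed--Muller identity used in \cite{BK,AM}.

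\medskip\noindent
{\bf The periodic trajectory.} Let $T=20\tau(15k+1)$. We regard time as an element of $\Z/T$, so the number $m=9hT$ of letters is bounded by a polynomial in $n$. Split time into the halves $H_1=(0,T/2]$ and $H_2=(T/2,T]$. We say that a letter lies in a set of times if its time does.

At each of the times $5\tau,15\tau,25\tau,\dots$ \emph{mark} one letter. In $H_\gamma$, assign the basis vectors $z^\gamma_{\xi,i}$ to the first $4k$ marked letters. Call the next marked letter $v_\gamma$. Assign the other elements of $\cN_\gamma$ to the last $11k$ marked letters. The letters with an assigned vector are \emph{rotation letters}. All other letters, including $v_1$ and $v_2$, are \emph{ordinary}.

Take a uniformly random Clifford operator $C_0$ and random layers $K_1,\dots,K_T$, and put $C_t=K_tC_{t-1}$. Define $\Gamma_t\in\Sp(E)$ by $C_t^*\sigma(e)C_t=\pm\sigma(\Gamma_te)$. The \emph{label of the letter} $a=(t,e)$ is $P_a=\Gamma_te$, and we write $Q_\gamma=P_{v_\gamma}$. We call the outcome a \emph{loop} if $\Gamma_T=\Gamma_0$, the label of each rotation letter is its assigned vector, and
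\[
\langle Q_\gamma,z^\gamma_{\xi,i}\rangle=1\quad\text{for all }\gamma,\xi,i .
\]
Loops have positive probability by Lemma \ref{l-mix}.

Given a loop, multiply $K_T$ by a Pauli operator so that $C_T\doteq C_0$. For $t\in H_\gamma$ let $D_t$ be the product of the operators $e^{\ii\pi\sigma(z)/8}$ over the labels $z$ of the rotation letters of $H_\gamma$ up to time $t$. Then
\[
x_t=C_tD_t
\]
is a $T$-periodic trajectory of the circuit in $PU(d)$, by \eqref{e-fifteen}. Its layer $g_t$ is $K_t$, followed by $e^{\pm\ii\pi\sigma(e)/8}$ if $(t,e)$ is a rotation letter. For $a=(t,e)$ put
\[
Y_a=D_t^*\sigma(P_a)D_t=\pm\,x_t^*\sigma(e)x_t .
\]
This is a traceless Hermitian involution. If $a$ lies in $H_\gamma$, it is supported in $P_a+\cZ_\gamma$. For a rotation letter $Y_a=\sigma(P_a)$. We set $\nu(a)=v_2$ for $a$ in $H_1$, and $\nu(a)=v_1$ for $a$ in $H_2$.

\medskip\noindent
{\bf Generic loops.} Consider a word of at most three letters, with repetitions allowed. Among their times and all the marked times, join any two at distance less than $\tau$. The arcs of $\Z/T$ spanned by the connected components are the \emph{clusters} of the word. Each contains at most one marked time. The \emph{sum} of a cluster is the sum of the labels of the letters of the word that lie in it. The cluster is \emph{trivial} if its sum is zero or is the label of its marked letter.

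Two letters $b,c$ are \emph{partners} if both lie within $2\tau$ of a rotation letter with label $z$, and $P_b+P_c=z$. Their operators $D_t$ are equal or differ by $e^{\ii\pi\sigma(z)/8}$. Thus
\begin{equation}\label{e-partner}
Y_bY_c=\mu I+\mu'\sigma(z),\quad \mu'\ne0,\qquad Y_b\,\sigma(z)=\pm\sigma(z)Y_b .
\end{equation}

The following notation refers to $v_2$. Put $V=Y_{v_2}$ and
\[
s(P)=\sum_{\xi,i}\langle P,z^2_{\xi,i}\rangle z^2_{\xi,i},\qquad \cZ'=\cZ_1\oplus s(\cZ_1).
\]
By \eqref{e-conj},
\begin{equation}\label{e-V}
V\sigma(P)V\doteq\sigma(P+s(P)).
\end{equation}
The map $s$ is onto $\cZ_2$, it vanishes on $\cZ_2$, and $\dim s(\cZ_1)=4\rho$. The vectors $s(z)$, $z\in\cN_1$, are distinct, and each has nonzero components in $(k+1)/2$ blocks.

Let $H_2^\circ$ be the set of times at distance at least $\tau$ from $H_1$. For a letter $b$ with time $t\in H_2^\circ$, let $J_b$ be the set of labels of the rotations by which $D_t$ differs from the corresponding operator of $v_2$. Conjugating by $D_t$ and using \eqref{e-conj} we get
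\begin{equation}\label{e-inside}
VY_bVY_b\doteq\sigma(s_b(P_b)),\qquad s_b(P)=\sum_{z\in J_b}\langle Q_2,z\rangle\langle P,z\rangle z .
\end{equation}
The linear map $s_b$ is the same for all loops. Also, for $z\in\cN$, formula \eqref{e-conj} shows that $Y_b\sigma(z)Y_b$ is a Pauli operator up to sign. Denote its label by $z^b$. It depends on the loop only through $P_b$, it lies in $z+\cZ_2$, and it equals $z$ if $z\in\cZ_2$.

\begin{lemma}\label{l-generic}
For large $n$ there is a loop with the following properties, and with those obtained by exchanging the indices $1$ and $2$.
\begin{itemize}
\item[(G1)] Distinct letters have distinct labels, and $Q_1,Q_2$ are linearly independent modulo $\cZ$.
\item[(G2)] If $e$ is the label of a nontrivial one-qubit Pauli operator, then $\Gamma_0e$ is the label of a letter in $[1,\tau]$.
\item[(G3)] If the labels of a word of length at most three add up to an element of $\cB=\cZ+\spn\{Q_1,Q_2\}$, then all its clusters are trivial.
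\end{itemize}
Moreover, for all ordinary letters $a,b$ and all $z,z'\in\cN$:
\begin{itemize}
\item[(G4)] If $a$ is not in $H_2^\circ$, then $z+z'\notin s(P_a)+\cZ'$.
\item[(G5)] If $a$ is in $H_1$, $b$ is not in $H_2^\circ$, and $s(P_b)\in s(P_a)+\cZ'$, then $b$ is $a$ or a partner of $a$.
\item[(G6)] If $a$ is in $H_1$ and $b$ is in $H_2^\circ$, then neither $s_b(P_b)+z$ nor $z^b$ lies in $s(P_a)+\cZ'$.
\item[(G7)] If $b$ is in $H_2^\circ$ and $z\in\cN_1$, then $s_b(P_b)+z'\ne s(z)$.
\end{itemize}
\end{lemma}

For a word $\omega=(a_1,\dots,a_j)$ write $Y_\omega=Y_{a_1}\cdots Y_{a_j}$.

\begin{lemma}\label{l-free}
For such a loop and every letter $a$, the operator $Y_aY_{\nu(a)}Y_a$ is not in the complex span of the operators $Y_\omega$, where $\omega\ne(a,\nu(a),a)$ has length at most three.
\end{lemma}

{\bf Proof of Lemma \ref{l-mix}.}
This is the usual diameter bound, cf.\ \cite{DS}. The product of $h$ consecutive layers is a product of $3h^2$ independent uniform elements of subgroups of $\Sp(E)$. Among these are all the one-qubit groups and the controlled-$Z$ groups of all pairs $\{r_i,l_j\}$. A controlled-$Z$ gate on any other pair is a product of boundedly many of these gates. So every element of $\Sp(E)$ is a product of $\Delta=O(n^2)$ elements of the subgroups.

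On $\ell^2(\Sp(E))$ the convolution operator of these layers is a product of $3h^2$ orthogonal projections $\Pi_j$. Let $f$ be a unit vector orthogonal to the constants, let $f_j=\Pi_j\cdots\Pi_1f$, and let $1-\delta$ be the squared norm of the last $f_j$. Then $\sum\|f_j-f_{j-1}\|^2=\delta$, and hence $\|f_j-f\|\le h\sqrt{3\delta}$. Since $f_j$ is invariant under the $j$-th subgroup, every element of $\Sp(E)$ moves $f$ by at most $2\Delta h\sqrt{3\delta}$. The translates of $f$ have mean zero, so this number is at least $1$. Thus $\delta\ge cn^{-6}$ for some constant $c>0$. As $|\Sp(E)|\le2^{4n^2}$, it suffices to take $O(n^8)$ groups of $h$ layers. Further layers preserve the bounds. \qed

\medskip
{\bf Proof of Lemma \ref{l-spread}.}
We use the light cone of dual-unitary circuits \cite{BKP}. Assume that $t=0$ and that $\sigma(e)$ acts on $r_0,l_0$. Let $e_j$ be the label obtained after $j$ layers. By induction, for $j<h$ the operator $\sigma(e_j)$ acts only on $r_{-j},\dots,r_0$ and $l_0,\dots,l_j$. In layer $j$ the qubits $r_0$ and $l_0$ are paired with $l_j$ and $r_{-j}$, on which $\sigma(e_{j-1})$ is trivial. Hence $\sigma(e_j)$ stays nontrivial on both $r_0$ and $l_0$. These two do not form a pair for $0<j<h$, so the probability is zero if $t'<h$.

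The law of $e_j$ is obtained from that of $e_{j-1}$ by a tensor product of doubly stochastic matrices, one for each pair. They are contractions in $\ell^2$. For $0<j<h$ the matrix of the pair $\{r_0,l_j\}$ acts only on the three labels which are nontrivial on $r_0$ and trivial on $l_j$. Its three corresponding columns are equal, with nonzero entries $\frac13,\frac16,\frac16,\frac16,\frac16$. This restriction has norm $\sqrt{2/3}$. So for $j\ge h-1$ the law of $e_j$ has $\ell^2$ norm at most $(2/3)^{(h-1)/2}$. \qed

\medskip
{\bf Proof of Lemma \ref{l-generic}.}
Condition on the outcome being a loop. The lemma lists polynomially many conditions. It is enough to bound the probability of failure of each one by $2^{-cn}$.

Take the clusters of a word. They are separated by gaps of length at least $\tau$, and there are at most $30k+5$ of them. Sum the probability over the $\Gamma_t$ in the gaps and apply Lemma \ref{l-mix} to each gap. For large $n$, the joint law of the $\Gamma_t$ in the clusters is then at most twice the following \emph{comparison law}. Different clusters are independent. Inside a cluster the layers are unconditioned random layers. Independently of them, $\Gamma_t$ at the marked time is uniform subject to the condition imposed on the marked letter. If there is no marked time, $\Gamma_t$ is uniform at any chosen time of the cluster. We estimate all probabilities in this law.

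Fix the layers inside a cluster, its marked label $P$, and all other clusters. This determines whether the cluster is trivial. If it is not, Witt's theorem shows that its sum $R$ is uniform among the vectors outside $\{0,P\}$ with a given value of $\langle R,P\rangle$. Without a marked letter, $R$ is uniform in $E\setminus\{0\}$. In both cases
\begin{equation}\label{e-prob}
\Pr(R\in S)\le4|S|/|E|\qquad\text{for all } S\subset E .
\end{equation}

Since $|\cB|\le2^{n/2+2}$, inequality \eqref{e-prob} proves (G3). The vectors $Q_1,Q_2$ are independent and uniform on affine subspaces of codimension $4k$, which gives the second part of (G1). Two distinct letters in one cluster have distinct labels by Lemma \ref{l-spread}. If two letters in different clusters had equal labels, both clusters would be trivial by (G3). Their labels would then be those of two different marked letters, which are distinct. This proves (G1).

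For (G2) add the arc $[0,\tau]$ to the clusters. A random layer turns a one-qubit Pauli operator into the operator of one of its letters with probability $1/3$, and otherwise leaves it on one qubit. The probability of failure is $(2/3)^\tau$.

We may now restrict to the event (G1). Consider a cluster which does not contain $v_2$, and whose sum $R$ is neither zero nor the label of its rotation letter. Given the other clusters, $s(R)$ lies in any fixed coset of $\cZ'$ with probability at most $4\cdot2^{4\rho-4k}$. For a nontrivial cluster this follows from \eqref{e-prob}. The only other case is $R=Q_1$, and $s(Q_1)$ is uniform in $\cZ_2$ because the $z^\gamma_{\xi,i}$ are linearly independent.

Applying this to $R=P_a$ proves (G4) and (G6), and also (G5) when $a$ and $b$ are in different clusters. If they are in the same cluster and are neither equal nor partners, apply it to $R=P_a+P_b$.

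It remains to prove (G7). Equality there forces $z'\in\cZ_2$. Then $s_b(P_b)$ has nonzero components in at least $(k-1)/2$ blocks. The component of $s_b(P)$ in a block depends only on the pairing of $P$ with that block, and these pairings are independent. Hence $s_b$ has rank at least $(k-1)/2$. In particular $b\ne v_2$, so the cluster of $b$ is nontrivial. By \eqref{e-prob} the probability of equality is at most $4\cdot2^{-(k-1)/2}$. Since $k>n/32-1$, all the bounds are exponentially small. \qed

\medskip
{\bf Proof of Lemma \ref{l-free}.}
By symmetry assume that $a$ lies in $H_1$. By (G1) a letter has at most one partner. We multiply all operators on the left by $V$ and compare supports. The operator $VY_aVY_a$ is supported in $\cZ$, and each $VY_\omega$ is supported in a single coset of $\cZ$. So we need only consider words whose labels add up to an element of $Q_2+\cZ$.

By (G3) all clusters of such a word are trivial. By (G1) the cluster of $v_2$ has sum $Q_2$ and the cluster of $v_1$ has sum $0$. A letter which is alone in its cluster is the marked letter of that cluster. Thus there are four possibilities:
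\begin{enumerate}
\item[(1)] all letters of $\omega$ lie in the cluster of $v_2$;
\item[(2)] two letters $b,c$ lie in that cluster and the third is a rotation letter;
\item[(3)] $\omega$ consists of $v_2$ and one or two rotation letters;
\item[(4)] $\omega$ consists of $v_2$ and ordinary letters $b,c$ which are equal or are partners.
\end{enumerate}
The operator $D_t$ is constant on the cluster of $v_2$. Hence $Y_\omega\doteq V$ in case (1), and $Y_bY_c\doteq V$, $VY_b\doteq Y_c$ in case (2). Using \eqref{e-partner}, \eqref{e-V} and \eqref{e-inside} we sort the words into four types.
\begin{itemize}
\item[(A)] Case (2) with the rotation letter, of label $z$, in the middle. Then $VY_\omega\doteq\sigma(z^c)$, with $c$ in $H_2^\circ$.
\item[(B)] Case (4) with $\omega=(b,v_2,c)$ and $b$ in $H_2^\circ$. Then $VY_\omega$ is supported in $s_b(P_b)+\cN$.
\item[(C)] Case (4) with $\omega=(b,v_2,c)$ and $b$ not in $H_2^\circ$. Then $Y_b$ and $Y_c$ are supported in $P_b+\cZ_1$, so $VY_\omega$ is supported in $s(P_b)+\cZ'$.
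\item[(D)] All remaining words. Each label in the support of $VY_\omega$ has the form $z+z'+\varepsilon s(z)+\varepsilon's(z')$, with $z,z'\in\cN$ and $\varepsilon,\varepsilon'\in\FF$. Both $z$ and $z'$ are nonzero only if they are the labels of two rotation letters of $\omega$.
\end{itemize}

\emph{Suppose that $a$ is ordinary.} By (G4), (G5) and (G6), the support of $VY_\omega$ meets $s(P_a)+\cZ'$ only if $\omega=(b,v_2,c)$, where each of $b,c$ is $a$ or its partner. For these words the whole support lies in that coset. If $a$ has no partner, we are done.

Otherwise there are four such words, and the label $z$ in \eqref{e-partner} belongs to $\cN_1$. By \eqref{e-partner} the four operators $Y_\omega$ span the space
\[
Y_a\,\spn\{V,\ V\sigma(z),\ \sigma(z)V,\ \sigma(z)V\sigma(z)\}\,Y_a .
\]
After multiplication by $V$, the operators in braces become Pauli operators with the distinct labels $0$, $z$, $z+s(z)$ and $s(z)$. So the four operators $Y_\omega$ are linearly independent, as required.

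\emph{Suppose that $a$ is a rotation letter}, with label $z_0\in\cN_1$. Then $VY_aVY_a\doteq\sigma(s(z_0))$. We check that $s(z_0)$ lies in no other support. Recall that $s(z_0)\in\cZ_2$ has nonzero components in more than two blocks.

In type (A), the label $z^c$ either has a nonzero component in $\cZ_1$ or lies in one block. Type (B) is excluded by (G7), and type (C) by (G4). In type (D), the component in $\cZ_1$ vanishes in two cases only. In the first, $z,z'\in\cZ_2$, and the label $z+z'$ meets at most two blocks. In the second, $z=z'\in\cN_1$, and the word consists of $v_2$ and a repeated rotation letter. Its label is $0$ if $v_2$ is at an end, and $s(z)$ if $v_2$ is in the middle. This equals $s(z_0)$ only for $\omega=(a,v_2,a)$. \qed

\medskip
{\bf Proof of Theorem \ref{t-brick}.}
Fix a loop as in Lemma \ref{l-generic}, and a number $\eta>0$ with $\alpha<\eta^2<\beta$. The $Y_a$ are linearly independent. Indeed, a relation expressing $Y_a$ through the others, multiplied by $Y_{\nu(a)}Y_a$, would contradict Lemma \ref{l-free}.

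\emph{The target.} By Lemma \ref{l-free}, for each $\delta>0$ there is a matrix $\Lambda$ such that, for all words of length at most three,
\[
\tr\Lambda Y_\omega=-\delta\quad\text{if }\omega=(a,\nu(a),a)\text{ for some }a,\qquad \tr\Lambda Y_\omega=0\quad\text{otherwise}.
\]
In particular $\tr\Lambda=0$, since $Y_aY_a=I$. These conditions are preserved when $\Lambda$ is replaced by $\Lambda^*$, and when the part of $\Lambda$ supported outside $\cB$ is deleted. So we may take $\Lambda$ Hermitian and supported in $\cB$. After scaling $\Lambda$ and $\delta$, the normal matrix $A=\eta I+\ii\Lambda$ has operator norm less than one.

The cosets of $\cB$ which meet the support of some $Y_\omega$ contain at most $(m+1)^32^{n/2+2}$ labels. The orthogonal complement of $\cB$ has at least $2^{3n/2-2}$ elements. Choose $e_0$ in this complement and outside those cosets, and put
\[
W_0=A\Bigl(I+\ii\,\sigma(e_0)\sqrt{(A^*A)^{-1}-I}\Bigr).
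\]
All the factors commute, so $W_0$ is unitary. The matrix $W_0-A$ is supported in $e_0+\cB$. Hence $\tr W_0^*Y_\omega=\tr A^*Y_\omega$ for all words of length at most three.

Let $\varphi=-\Phi_{W_0}$. Then $\varphi(I)=-\eta^2$. For a traceless Hermitian $Y$ in the span of the $Y_\omega$ we have
\[
d\varphi(I)(\ii Y)=-2\eta\, d^{-1}\tr\Lambda Y .
\]
Put $X_a=\ii Y_a$. Then $[X_a,[X_a,X_b]]=2\ii(Y_aY_bY_a-Y_b)$, while the other expressions in \eqref{e-bad} involve no word of the form $(a,b,a)$. So $d\varphi(I)$ is a bad covector, with $\{p,q\}=\{v_1,v_2\}$ and $\kappa=4\eta\delta/d$. For a nonzero real combination $Y$ of the $Y_a$, the second derivative of $\varphi(e^{\ii\theta Y})$ at $\theta=0$ equals $2\eta^2d^{-1}\tr Y^2>0$. Thus $\varphi$ satisfies the assumptions of Theorem \ref{t-bad}(a) at $I\in PU(d)$.

\emph{Reduction to a switching system.} Take $N$ consecutive layers $g_t$ of the periodic trajectory, ending at a multiple of $T$. Let $x'$ and $x''$ be the initial and final states of this segment. An element of $U(4)$ near $I$ factors uniquely as a product of the exponentials of the nine letters of the gate, with small angles, followed by a tensor product of two one-qubit gates near $I$. So for layers $u_t$ near $g_t$ we can solve successively
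\[
u_tL_{t-1}=L_tR_tg_t ,
\]
starting from $L=I$. Here $R_t$ is the ordered product of the exponentials of the letters of layer $t$, and $L_t$ is a tensor product of one-qubit gates. Up to a phase, write the last $L_t$ as an ordered product of exponentials of the $3n$ one-qubit Pauli operators.

Let $\theta$ be the vector of all the angles. The map $u\mapsto\theta$ is continuous. It has a continuous right inverse near $0$, obtained by taking every $L_t$ except the last equal to $I$. By \eqref{e-var} and (G2), after changing the signs of some angles,
\[
F(u)\doteq x''\,\tilde F(\theta)\,(x')^{-1},
\]
where $\tilde F$ is the end-point map of a switching system generated by the $X_a$. Its word is a segment of the cyclic word of all letters, ending at time $T$, followed by $3n$ distinct letters from $[1,\tau]$. This word is interlaced, because $v_1$ and $v_2$ lie in $(\tau,T]$.

Apply Theorem \ref{t-bad}(a) and put $W_1=x''e^{\epsilon\bar X}W_0(x')^{-1}$. Then
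\[
\Phi_{W_1}(F(u))=-\varphi\bigl(e^{-\epsilon\bar X}\tilde F(\theta)\bigr).
\]
For small $\epsilon$ and all $W$ near $W_1$, the fidelity has a local maximum $\bar\theta$ inside $\epsilon B$. Since $u\mapsto\theta$ is continuous, the image $\bar u$ of $\bar\theta$ under the right inverse is a local maximum of $\Phi_W\circ F$. Its value is close to $\eta^2$. Finally, $d\Phi_W(F(\bar u))\ne0$ because $d\varphi(I)\ne0$. \qed

\section{Meshes}\label{s-mesh}

The positive result comes from a complex structure. We use the Bott--Samelson manifold \cite{BS} and the known decomposition of its fibers \cite{Deodhar,Gaussent}. We also use Remmert's open mapping theorem \cite[Section 3.10]{Fischer}: a holomorphic map $Z\to Z'$ of connected complex manifolds is open if and only if all its nonempty fibers have dimension $\dim Z-\dim Z'$. The principle that long products of algebraic maps acquire equidimensional fibers appears in \cite{GH}.

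\medskip
{\bf Proof of Theorem \ref{t-mesh}.}
Let $\mathrm{Fl}$ be the manifold of complete flags in $\mathbb C^n$, of complex dimension $\binom n2$, and let $\cF_0$ be the standard flag. Let $Z$ be the set of sequences $(\cF_1,\dots,\cF_N)$ in which $\cF_t$ differs from $\cF_{t-1}$ at most in the subspace of dimension $i_t$. It is an iterated bundle of projective lines, hence a connected complex manifold of dimension $N$. The last flag defines a holomorphic map $\psi:Z\to\mathrm{Fl}$. The formula $\cF_t=x_t^{-1}\cF_0$ defines a surjective submersion from the controls onto $Z$.

The map $F$ is open if and only if $\psi$ is. Indeed, if $F$ is open, then so is $u\mapsto F(u)^{-1}\cF_0$, and therefore so is $\psi$. Conversely, let $\psi$ be open and let $x^j\to F(u)$. There are controls $u^j\to u$ with $F(u^j)^{-1}\cF_0=(x^j)^{-1}\cF_0$. The matrices $x^jF(u^j)^{-1}$ are diagonal and tend to $I$, so they can be absorbed in the last control.

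Let $w_t$ be the relative position of $\cF_t$ and $\cF_0$. This is a walk, and the walks divide $Z$ into finitely many strata. Given $\cF_{t-1}$, consider the projective line of possible flags $\cF_t$. One of its points has the position with fewer inversions among $w_{t-1}$ and $w_{t-1}s_{i_t}$. The remaining affine line has the other position.

Suppose that a walk has $A$ ascents. Let $A_+$ and $A_-$ be the numbers of its steps which raise and lower the number of inversions. Its stratum has dimension $A_++(N-A-A_-)$. The stratum is mapped onto the Schubert cell of $w_N$, which has dimension $A_+-A_-$. This map commutes with the group of invertible upper triangular matrices, which acts transitively on the cell. So its fibers have dimension $N-A$. Every nonempty fiber of $\psi$ has dimension at least $N-\binom n2$, and Remmert's theorem gives (a).

To prove (b), note that $A_-\le A_+\le A$. A walk which visits the decreasing permutation has $A_+\ge\binom n2$. For any other walk, each sweep contains an ascent or a lowering step, since otherwise the permutation would be constant during the sweep and decreasing. Thus $r\le A+A_-\le2A$, and $r\ge n(n-1)$ gives $A\ge\binom n2$.

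For the other bound let $j=\lfloor n/2\rfloor$. Consider the walk which never moves at the letter $j$, and otherwise moves exactly at the ascents. It stays in $S_j\times S_{n-j}$, so
\[
A\le\binom j2+\binom{n-j}2+r=\binom n2-\lfloor n^2/4\rfloor+r .
\]
This is less than $\binom n2$ when $r<\lfloor n^2/4\rfloor$. \qed

\end{document}
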